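\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage{booktabs,parskip,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\declaretheorem{theorem}
\declaretheorem{proposition}
\declaretheorem{definition}
\declaretheorem{remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\lbs}{lbs}
\DeclareMathOperator{\intdim}{int\,dim}

\title{A Short Proof of the Block-Diagonalization Guarantee\\ for Sparse PCA via a Cardinality Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse Principal Component Analysis (Sparse PCA) seeks a direction of maximum variance with at most $k$ nonzero entries. Del Pia, Zhou, and Zhu showed that one can threshold the covariance matrix at level $\eps$ and run any Sparse PCA algorithm on the resulting blocks, at an additional cost of at most $k\eps$ in objective value. Existing arguments estimate the total contribution of the entries between blocks by norm inequalities. We give a proof that needs no such estimate. Once a penalty of $\eps$ per nonzero entry is spread over the terms of the quadratic form, every term between two blocks is nonpositive and can be deleted. The proof uses no auxiliary lemma and rests on the inequality $2|uv|\le u^2+v^2$. It gives the full theorem with $k\eps$ replaced by $(k-1)\eps$, which is best possible. It also shows that the reduction to blocks is exact for cardinality-penalized Sparse PCA.
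\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper concerns the reduction of a large Sparse PCA instance to several small ones. Given the covariance matrix $A$ of $d$ features, Sparse PCA asks for a unit vector that uses at most $k$ features and has the largest possible variance. The problem is NP-hard \citep{magdon}, and the cost of solving it grows quickly with $d$.

\citet{dzz} proposed a reduction in three steps: (i) link two features when their covariance exceeds $\eps$ in absolute value, and call the connected components \emph{blocks}; (ii) run a Sparse PCA algorithm on each block; (iii) keep the best answer. Their main result \citep[Theorem~3]{dzz} says that the output enjoys the guarantee that the algorithm has in the dimension of the largest block, with the optimal value lowered by $k\eps$. They derive it from a lemma on block sizes, a perturbation bound for optimal values, and a structure theorem for block-diagonal inputs.

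The simplest argument we know for the central step is due to \citet[Lemma~2.6]{ip}, who use it for a different algorithm. They split a sparse vector into pieces and bound the interaction of two pieces by the product of their $\ell_1$-norms. They then bound the sum of these products by the squared $\ell_1$-norm of the vector, pass from the $\ell_1$-norm to the $\ell_2$-norm, and select a good piece.

\textbf{Our contributions.} This paper contains the following results.
\begin{itemize}
\item We prove the main theorem of \citet{dzz} from the definitions, for arbitrary approximation algorithms and with the optimal constant $k-1$ (Theorem~\ref{thm:main}).
\item We derive the accompanying runtime bound from one chord inequality, in place of an analysis of the extreme points of a polytope (Proposition~\ref{prop:time}).
\item We show that passing to blocks loses nothing for the penalized objective $x^\top Ax-\eps\|x\|_0$. This gives a test for global optimality that uses only values computed inside blocks (Theorem~\ref{thm:exact}).
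\end{itemize}

\textbf{Our techniques.} We subtract the allowed loss at the start, and distribute it over the terms of the objective. A unit vector $x$ with support $T$ satisfies
\[
x^\top Ax-\eps|T|=\sum_{i,j\in T}\Big(A_{ij}x_ix_j-\eps\,\frac{x_i^2+x_j^2}{2}\Big).
\]
A summand is nonpositive whenever $|A_{ij}|\le\eps$, so all summands between different blocks can be dropped. What remains is a weighted average of penalized values of single-block solutions. Charging an off-diagonal entry to two diagonal entries in this way is a classical device, known as diagonal compensation in work on incomplete factorizations \citep{aj}. The principle that a penalty can make thresholding exact is known for convex $\ell_1$-penalized problems \citep{wfs,mh,vu}. Our observation is that the cardinality penalty pays for the compensation.

\textbf{Paper organization.} Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:approach} recalls the algorithm, states its guarantees, and compares the proofs. Section~\ref{sec:extensions} treats the penalized problem, and Section~\ref{sec:discussion} concludes. Further references are in Appendix~\ref{app:related}, and all proofs are in Appendix~\ref{app:proofs}.

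\section{Problem setting and motivation}
\label{sec:setting}

Let $A\in\R^{d\times d}$ be symmetric and positive semidefinite, let $k\le d$ be a positive integer, and let $\eps>0$. The Sparse PCA problem is
\begin{equation}
\label{spca}\tag{SPCA}
\opt:=\max\{x^\top Ax:\ \|x\|_2=1,\ \|x\|_0\le k\}.
\end{equation}
The \emph{blocks} are the connected components of the graph on $\{1,\dots,d\}$ in which distinct $i$ and $j$ are adjacent when $|A_{ij}|>\eps$. An isolated index is a block of size one. The guarantees are expressed through the following parameter of \citet{dzz}.

\begin{definition}[$\eps$-intrinsic dimension]
For $B\in\R^{d\times d}$, let $\lbs(B)$ be the size of the largest connected component of the graph that joins $i$ and $j$ whenever $B_{ij}\ne0$. Then
\[
\intdim(A,\eps):=\min\{\lbs(B):\ |A_{ij}-B_{ij}|\le\eps\text{ for all }i,j\}.
\]
\end{definition}

\textbf{Motivating idea.} Take $A=I+\eps J$, where $J$ is the all-ones matrix. Every block is a single index and has value $1+\eps$, while the best vector with $s$ nonzero entries has value $1+s\eps$. Thus each additional feature gains exactly $\eps$, and a charge of $\eps$ per feature removes the advantage of using several blocks. The proof shows that this charge suffices for every matrix.

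\textbf{Additional notation.} We write $[n]=\{1,\dots,n\}$, $\supp(x)=\{i:x_i\neq0\}$, and $\|x\|_0=|\supp(x)|$. For $U\subseteq[d]$, the vector $x_U\in\R^d$ agrees with $x$ on $U$ and is zero elsewhere, and $A_{U,U}$ is the principal submatrix indexed by $U$.

\section{Our approach}
\label{sec:approach}

We recall the procedure in Section~\ref{sec:algorithm} and state its guarantees in Section~\ref{sec:guarantees}.

\subsection{Algorithm}
\label{sec:algorithm}

Algorithm~\ref{alg} is Algorithm~3 of \citet{dzz}, with its two subroutines merged into one line.

\begin{algorithm}[h]
\caption{Blockwise Sparse PCA \citep{dzz}}
\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $A$, $k$, $\eps$, and an algorithm $\cA$ for \ref{spca}
\State Find the blocks by graph search
\For{each block $S$}
\State Run $\cA$ on $(A_{S,S},k)$; if $|S|<k$, solve PCA on $A_{S,S}$ instead
\State Pad the solution with zeros to obtain a vector in $\R^d$
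\EndFor
\State \textbf{Return} a padded vector $y$ with the largest value $y^\top Ay$
\end{algorithmic}
\end{algorithm}

We say that $\cA$ has \emph{multiplicative factor} $m(k,n)\ge1$ and \emph{additive error} $a(k,n)\ge0$ if, on every instance of dimension $n$ with optimal value $v$, it returns a feasible vector of value at least $v/m(k,n)-a(k,n)$. Blocks of size less than $k$ are solved exactly, so the same inequality holds for them.

\subsection{Approximation guarantees and computational speedups}
\label{sec:guarantees}

We state both results for an arbitrary upper bound $D$ on the intrinsic dimension. The choice $D=\intdim(A,\eps)$ implies Theorem~3 and Proposition~1 of \citet{dzz}. Larger values of $D$ cover each call made by their binary search over $\eps$, in which the user caps the block size.

\subsubsection{Approximation guarantees}
\label{sec:approx}

\begin{restatable}{theorem}{thmmain}
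\label{thm:main}
Let $\cA$ have multiplicative factor $m(k,n)$ and additive error $a(k,n)$, both non-decreasing in $n$. For every integer $D\ge\intdim(A,\eps)$, the output $y$ of Algorithm~\ref{alg} satisfies
\[
y^\top Ay\ \ge\ \frac{\opt-(k-1)\eps}{m(k,D)}-a(k,D).
\]
\end{restatable}

\begin{remark}
The constant $k-1$ cannot be lowered for any $k\le d$. For $A=I+\eps J$ and an exact algorithm $\cA$, we have $\opt=1+k\eps$ and $y^\top Ay=1+\eps$, so equality holds.
\end{remark}

\begin{remark}
The central step is to show that some single block is nearly optimal, and Table~\ref{tab} compares the three arguments for it. The earlier two are already elementary, and the splitting of a vector into pieces is shared with \citet{ip}. The simplification lies in the treatment of the entries between blocks, where a sequence of norm estimates becomes a check of the sign of one term.
\end{remark}

\begin{table}[h]
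\centering\small
\caption{Ingredients used to show that a single block is nearly optimal.}
\label{tab}
\begin{tabular}{@{}p{2.7cm}p{5.6cm}p{4.8cm}c@{}}
\toprule
Argument & Between blocks & Within blocks & Loss\\
\midrule
\citet{dzz} & Comparison with an auxiliary problem; H\"older's inequality; $\|x\|_1^2\le k$ & Structure theorem, via the top eigenvalue of a block-diagonal matrix & $k\eps$\\[2pt]
\citet{ip} & $\ell_1$ bound for each pair of pieces; summation over pairs; $\|x\|_1^2\le k$ & Selecting and rescaling a piece & $k\eps$\\[2pt]
This paper & $2|uv|\le u^2+v^2$ & Rescaling the pieces & $(k-1)\eps$\\
\bottomrule
\end{tabular}
\end{table}

\subsubsection{Computational speedups}
\label{sec:time}

\begin{restatable}{proposition}{proptime}
\label{prop:time}
Suppose that solving a block of size $n$ takes time $g(k,n)$, where $g(k,\cdot)$ is convex and non-decreasing and $g(k,1)=1$. For every integer $D\ge\intdim(A,\eps)$, Algorithm~\ref{alg} runs in time
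\[
\cO\Big(\frac dD\,g(k,D)+d^2\Big).
\]
\end{restatable}

\section{Extensions}
\label{sec:extensions}

The proof of Theorem~\ref{thm:main} discards most of the penalty inside each block. Keeping it turns the bound into an equality. For $s\in[k]$, let $\opt_s$ be the optimal value of \ref{spca} with sparsity $s$, and let $\beta_s$ be the optimal value when the support must also lie in a single block.

\begin{restatable}{theorem}{thmexact}
\label{thm:exact}
We have
\[
\max_{s\in[k]}\,(\opt_s-s\eps)=\max_{s\in[k]}\,(\beta_s-s\eps).
\]
In particular, if $\beta_k-\beta_s\ge(k-s)\eps$ for all $s\in[k]$, then Algorithm~\ref{alg} with an exact algorithm $\cA$ returns an optimal solution to \ref{spca}.
\end{restatable}

\begin{remark}
The left side is the maximum of $x^\top Ax-\eps\|x\|_0$ over the feasible set of \ref{spca}, and the right side is the same maximum over feasible vectors supported in one block. The condition in the second statement can be checked by $k$ runs of Algorithm~\ref{alg} with an exact algorithm, one for each sparsity level.
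\end{remark}

\section{Discussion}
\label{sec:discussion}

The reduction to blocks is exact for the penalized problem, and the loss $(k-1)\eps$ in the constrained problem is the difference between the largest and the smallest penalty of a feasible vector. \citet{dzz} report zero error in most of their Branch-and-Bound experiments, even at large thresholds. We have not run experiments, and it would be interesting to know how many of those instances pass the test in Theorem~\ref{thm:exact}.

\appendix

\section{Additional related work}
\label{app:related}

Two other recent papers use the graph of a covariance matrix in Sparse PCA. \citet{ch} extend the reduction of \citet{dzz} to a sequence of orthogonal components. \citet{chin} localize the support of a sparse principal component in the graph of nonzero entries.

For the graphical lasso, \citet{wfs} and \citet{mh} use optimality conditions to show that thresholding at the penalty level splits the problem exactly. \citet{vu} extends this by a symmetry argument to a class of convex problems that includes the $\ell_1$-penalized semidefinite relaxation of Sparse PCA. Theorem~\ref{thm:exact} is an analogue for the nonconvex cardinality penalty. That penalty is itself standard. \citet{abe} use it to obtain semidefinite relaxations and sufficient conditions for global optimality, and \citet{ze} use it to remove features whose variance is below the penalty. The latter rule reads the diagonal of $A$, whereas the blocks are determined by the off-diagonal entries.

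\section{Deferred proofs}
\label{app:proofs}

None of the proofs below relies on a cited result.

\subsection{Proofs in Section~\ref{sec:approx}}

\thmmain*

\begin{proof}
Let $\beta$ be the largest value of a feasible vector supported in one block. Let $x$ be an optimal solution to \ref{spca}, let $T=\supp(x)$, and let $U$ range over the nonempty intersections of $T$ with the blocks. Put
\[
t_{ij}:=A_{ij}x_ix_j-\tfrac{\eps}{2}(x_i^2+x_j^2).
\]
If $i$ and $j$ lie in different blocks, then $|A_{ij}|\le\eps$, so $t_{ij}\le-\frac\eps2(|x_i|-|x_j|)^2\le0$. Since $\sum_{i,j\in T}t_{ij}=\opt-\eps|T|$, deleting these terms gives
\begin{equation}
\label{chain}
\opt-k\eps\ \le\ \sum_{i,j\in T}t_{ij}\ \le\ \sum_U\sum_{i,j\in U}t_{ij}
\ =\ \sum_U\Big(x_U^\top Ax_U-\eps|U|\,\|x_U\|_2^2\Big)\ \le\ \beta-\eps.
\end{equation}
For the last step, $x_U/\|x_U\|_2$ is feasible and supported in one block, so each summand is at most $(\beta-\eps)\|x_U\|_2^2$, and the weights $\|x_U\|_2^2$ sum to one.

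Every block has size at most $D$. Indeed, if $B$ is entrywise within $\eps$ of $A$, then $|A_{ij}|>\eps$ forces $B_{ij}\ne0$, so each block lies in a connected component of the graph of $B$. Now apply the guarantee of $\cA$ to a block $S$ that attains $\beta$. As $\beta\ge0$ and $|S|\le D$,
\[
y^\top Ay\ \ge\ \frac{\beta}{m(k,|S|)}-a(k,|S|)\ \ge\ \frac{\beta}{m(k,D)}-a(k,D),
\]
and $\beta\ge\opt-(k-1)\eps$ by \eqref{chain}.
\end{proof}

\subsection{Proofs in Section~\ref{sec:time}}

\proptime*

\begin{proof}
As shown above, every block has size at most $D$. For $1<n\le D$, convexity gives
\[
g(k,n)\ \le\ \frac{D-n}{D-1}\,g(k,1)+\frac{n-1}{D-1}\,g(k,D)\ \le\ 1+\frac nD\,g(k,D),
\]
and the final bound also holds for $n=1$. There are at most $d$ blocks and their sizes sum to $d$, so solving all of them takes time at most $d+(d/D)\,g(k,D)$. The graph search, the padding, and the evaluation of each candidate on its own block take time $\cO(d^2)$ in total.
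\end{proof}

\subsection{Proofs in Section~\ref{sec:extensions}}

\thmexact*

\begin{proof}
Let $\gamma:=\max_{s\in[k]}(\beta_s-s\eps)$. The left side is at least $\gamma$, because $\opt_s\ge\beta_s$. Conversely, fix $s\in[k]$ and write \eqref{chain} with $s$ in place of $k$. Since $x_U$ has $|U|\le k$ nonzero entries, all in one block,
\[
x_U^\top Ax_U-\eps|U|\,\|x_U\|_2^2\ \le\ \big(\beta_{|U|}-|U|\eps\big)\|x_U\|_2^2\ \le\ \gamma\|x_U\|_2^2.
\]
Using this in the last step of \eqref{chain} gives $\opt_s-s\eps\le\gamma$, which proves the equality.

The condition in the second statement says that $\gamma=\beta_k-k\eps$. Hence $\opt=\opt_k\le\beta_k$, and $\beta_k$ is the value of the feasible vector that Algorithm~\ref{alg} returns when $\cA$ is exact.
\end{proof}

\end{document}
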